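\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\im}{im}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Generalized Fano and non-Fano networks\\ on a fixed graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any finite or co-finite set of primes, Das and Rai gave a network which is vector linearly solvable exactly in those characteristics. Its graph grows with the set. We show that one fixed graph with three sources serves for all such sets, provided that a source may generate several symbols and edges may have multiplicities. The sources and all but two of the edges have a common multiplicity, and two exceptional edges are necessary. The same graph can reproduce the fields and vector dimensions for which any given network is linearly solvable. Moreover, let $P\subseteq P'$ be sets of primes such that $P$ and the complement of $P'$ are recursively enumerable. For suitable multiplicities, the network has a vector linear solution of some dimension if and only if the characteristic is in $P$, and has linear capacity one if and only if the characteristic is in $P'$. We also obtain characteristic-dependent linear rank inequalities in a bounded number of variables for all finite and co-finite sets of primes. When all multiplicities must be one, we reduce the number of edges needed for the primes dividing (or not dividing) $q$ from order $q^2$ to $O(\log q/\log\log q)$, which is optimal for almost all squarefree $q$.
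\end{abstract}

\section{Introduction}
In linear network coding the messages are vectors over a finite field, and each node sends linear functions of what it receives. For a multicast network every sufficiently large field is equally good \cite{lyc}. For other demands the characteristic of the field matters. The Fano network is vector linearly solvable only in characteristic $2$, and the non-Fano network only in odd characteristic \cite{dfz05,dfz07}.

Das and Rai \cite{dr} extended these two networks. For each $q\geq 2$ they gave one network which is vector linearly solvable exactly when the characteristic divides $q$, and one which is so exactly when it does not. These have $q+1$ sources, at least $q+2$ terminals, and order $q^2$ edges. In this paper we show that the graph need not depend on $q$ at all. Each of three sources generates $q(q+1)/2$ symbols, and every edge has multiplicity $q(q+1)/2$, except for two edges of multiplicities $q(q-1)/2$ and $1$. In the permitted characteristics there is a scalar linear solution. In the others the linear capacity is below one, and there is not even a non-linear solution (Theorem~\ref{fano}).

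We then show that a single graph of this kind imitates the linear solvability of every network, field by field and dimension by dimension (Theorem~\ref{universal}). The sets of characteristics which occur on this graph, when the dimension is unrestricted, are exactly the recursively enumerable sets of primes. The set on which the linear capacity is one can be prescribed at the same time, as any superset with recursively enumerable complement (Theorem~\ref{sets}). A fixed graph clearly needs unbounded multiplicities to realize infinitely many sets. For the model of \cite{dr}, where all multiplicities are one, we find the smallest possible order of the number of edges for almost all squarefree $q$ (Theorem~\ref{edges}).

Finite and co-finite sets of characteristics were realized earlier by Dougherty \textit{et al.} for scalar codes \cite{dfz08}, and by Rai and Dey for vector codes \cite{rd}. Connelly and Zeger \cite{cz} treated non-linear codes and linear capacities for related families. Pe\~na and Sarria \cite{ps} made the linear capacity arbitrarily small in the excluded characteristics, which we do not attempt. In all these works the network grows with the set of primes. Likewise, the recent rank inequalities of \cite{pl} for the primes dividing $q$ have about $2q$ variables, whereas ours have a bounded number (Corollary~\ref{ineq}).

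Chen \textit{et al.} \cite{clw} classified the characteristic sets of matroids over division rings. Complements of recursively enumerable sets appear there, as does a size bound for matroids analogous to Theorem~\ref{edges}. Their matroid also depends on the set. For a large fixed number of subspaces, the linear rank cone is known to be non-polyhedral \cite{sun}, and validity of rank inequalities is undecidable \cite{bag}. These two results hold over every field and do not separate characteristics.

Our translation of equations into networks is a von Staudt construction, as in \cite{dfz08,kpy}. Recovering an abelian group and its endomorphisms from a non-linear code is an idea used in \cite{dfz06,ctli}, and the treatment of approximate solutions by rank ultraproducts follows \cite{ap}. The main new step is Lemma~\ref{shift}, in which a fixed list of equations and two rank bounds force an $n\times n$ matrix structure for any chosen $n$.

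Section~\ref{s1} fixes the definitions. Section~\ref{s2} builds a network from a system of equations. Section~\ref{s3} gives the generalized Fano and non-Fano networks on fixed graphs, and Section~\ref{s4} gives the universal network. Section~\ref{s5} concludes the paper.

\section{Preliminaries}\label{s1}
A network is a finite directed acyclic graph with sources and terminals, in which each terminal demands one source. A source of multiplicity $m$ generates $m$ symbols, and an edge of multiplicity $m$ stands for $m$ parallel edges carrying one symbol each. A solution over a finite alphabet of size $N\geq 2$ is a choice of local coding functions with which every terminal always recovers its demand.

All fields over which we code are finite. A solution over the alphabet $\F^k$ whose functions are $\F$-linear is a $k$-dimensional vector linear solution over $\F$. It is called scalar when $k=1$, and a scalar solution gives one in every dimension. In a $(k,l)$ linear solution each source symbol lies in $\F^k$ and each edge symbol in $\F^l$. The linear capacity over $\F$ is the supremum of the attainable ratios $k/l$.

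A \emph{rank ring} is a unital ring $R$ with a non-negative real function $\rk$ on rectangular matrices over $R$, such that $\rk 1=1$, $\rk A=0$ exactly when $A=0$, and
\begin{gather}
\rk(A+B)\leq \rk A+\rk B,\notag\\
\rk AB\leq\min(\rk A,\rk B),\notag\\
\rk AB+\rk BC\leq \rk B+\rk ABC.\label{frob}
\end{gather}
Taking $B=A+C$ in (\ref{frob}) shows that $\rk$ is additive on orthogonal idempotents $A,C$. Hence $uv=1$ in $R$ implies $vu=1$, because $vu$ is an idempotent of rank $1$.

For a finite abelian group $\Gamma\neq 0$, the ring $\End(\Gamma)$ is a rank ring with $\rk A=\log|\im A|/\log|\Gamma|$. Here (\ref{frob}) follows from $\ker A\cap\im BC\subseteq\ker A\cap\im B$. The matrix ring $M_k(\F)$ is a rank ring, with the usual rank divided by $k$. A finite product of rank rings is a rank ring under any positively weighted average of the ranks.

Given rank rings $R_1,R_2,\ldots$, take the limit of their rank functions along a non-principal ultrafilter, and divide $\prod R_i$ by the ideal of elements of rank zero. The inequalities above pass to the limit, so this \emph{ultraproduct} is a rank ring. An ultraproduct of rings $M_{k_i}(\F)$ is called a \emph{limit ring over} $\F$. It is a non-zero $\F$-algebra.

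A \emph{system} is a finite list of polynomial equations with integer coefficients in non-commuting unknowns. We say that a network \emph{represents} a system $\Phi$ if the following hold for all $\F$, $k$ and $N$.
\begin{enumerate}
\item[(a)] It has a $k$-dimensional vector linear solution over $\F$ if and only if $\Phi$ has a solution in $M_k(\F)$.
\item[(b)] Its linear capacity over $\F$ is at most one, with equality if and only if $\Phi$ has a solution in a limit ring over $\F$.
\item[(c)] It has a solution over an alphabet of size $N$ if and only if $\Phi$ has a solution in $\End(\Gamma)$ for some abelian group $\Gamma$ of order $N$.
\end{enumerate}

\section{A Network for a System of Equations}\label{s2}
Let $\Sigma$ be a system in which two unknowns $\rho,\sigma$ are marked, and let $0\leq r,s\leq m$ be integers with $m\geq1$. A solution in a rank ring is \emph{admissible} if $\rk\rho\leq r/m$ and $\rk\sigma\leq s/m$.

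Call the unknowns and the constants $0,1$ \emph{names}. After introducing names for $-1$ and for intermediate sums and products, we may assume that every equation has the form $z=v+xy$, where $z,v,x,y$ are names. We also include a name $2$, the equation $2=1+1\cdot 1$, and for every name $x$ the equations
\begin{equation}
x=0+x\cdot 1,\qquad x=0+1\cdot x.\label{unit}
\end{equation}
These changes do not affect the solutions in the original unknowns.

The network has three sources $a,b,c$. A \emph{link fed by} a list of sources and earlier links is an edge between two new nodes. Its tail receives an edge from each listed source and from the head of each listed link. We write $(E,E',\ldots)\to u$ for a terminal which is connected in the same way to $E,E',\ldots$ and demands $u$. A link and the message it carries have the same symbol. The network consists of the following parts.
\begin{enumerate}
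\item For each name $x$ there are links $A_x,B_x,C_x$, fed by $(a,b)$, $(b,c)$ and $(a,c)$ respectively, and terminals
\[(A_x,b)\to a,\quad (B_x,c)\to b,\quad (C_x,c)\to a.\]
As an exception, $C_0$ is fed by $a$ alone. There are also terminals $(A_1,a)\to b$ and $(B_1,b)\to c$.
\item For each equation $z=v+xy$ there are a link $Q$ fed by $(A_x,c)$, a link $Q'$ fed by $(Q,B_y)$, and a terminal $(Q',c)\to a$. Further, $Q$ is tested against $C_v$, and $Q'$ against $C_z$. A \emph{test} of $E$ against $C$ consists of a link $E^*$ fed by $(E,b)$ and the terminals
\[(E^*,b,c)\to a,\qquad (E^*,C)\to b.\]
\item For $x\in\{\rho,\sigma\}$ there are a \emph{thin} link $\Theta_x$ fed by $b$ and a terminal $(A_x,\Theta_x)\to a$.
\end{enumerate}
Give $\Theta_\rho$ and $\Theta_\sigma$ the multiplicities $r$ and $s$, and give the sources and all other edges the multiplicity $m$. Call the result $\N_\Sigma(m,r,s)$. Its graph depends only on $\Sigma$. Note that in any solution, $a$ can be decoded from $(E,b,c)$ for every link $E$ other than the $B_x$ and the thin links.

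A \emph{linear solution over a rank ring} $R$ assigns to each link a formal combination of $a,b,c$ with left coefficients in $R$. Each link and each demand must be a left $R$-linear combination of its inputs, and the coefficients of $\Theta_\rho,\Theta_\sigma$ must have ranks at most $r/m,s/m$.

\begin{lemma}\label{lin}
If $\N_\Sigma(m,r,s)$ has a linear solution over a rank ring $R$, then $\Sigma$ has an admissible solution in $R$.
\end{lemma}
\begin{IEEEproof}
If $a$ can be decoded from $(E,b,c)$, then the coefficient of $a$ in $E$ has a left inverse. It is therefore a unit, and we normalize it to $1$. We do the same with the coefficient of $b$ in $B_x$. Thus
\[A_x=a-\alpha_xb,\quad B_x=b-\beta_xc,\quad C_x=a-\gamma_xc,\]
with $\gamma_0=0$. The last two terminals of part 1 make $\alpha_1,\beta_1$ units. Taking $\alpha_1b$ and $\alpha_1\beta_1c$ as the new $b$ and $c$, we may assume $\alpha_1=\beta_1=1$.

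Suppose $E=a-\mu b-\nu c$ is tested against $C=a-\gamma c$. Then $E^*=a-\mu'b-\nu c$ for some $\mu'$. A decoding identity $KE^*+LC=b$ gives $L=-K$, $-K\mu'=1$ and $K(\gamma-\nu)=0$. So $K$ is a unit and $\nu=\gamma$.

For an equation $z=v+xy$ it follows that $Q=a-\alpha_xb-\gamma_vc$. The terminal $(Q',c)\to a$ forces the coefficient of $b$ in $Q'$ to vanish, so
\[Q'=Q+\alpha_xB_y=a-(\gamma_v+\alpha_x\beta_y)c.\]
The second test gives $\gamma_z=\gamma_v+\alpha_x\beta_y$. By (\ref{unit}), $\alpha_x=\beta_x=\gamma_x$ for every $x$, and so these elements solve $\Sigma$.

Finally, let $\Theta_x=\theta b$. An identity $KA_x+L\Theta_x=a$ gives $K=1$ and $\alpha_x=L\theta$. Hence $\rk\alpha_x\leq\rk\theta$.
\end{IEEEproof}

\begin{lemma}\label{nonlin}
If $\N_\Sigma(m,r,s)$ has a solution over an alphabet of size $N$, then $\Sigma$ has an admissible solution in $\End(\Gamma)$ for some abelian group $\Gamma$ of order $N^m$.
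\end{lemma}
\begin{IEEEproof}
Let $\Gamma$ be the set of $m$-tuples of symbols. Suppose $a$ can be decoded from $(E,b,c)$. For fixed $b,c$ the map $a\mapsto E$ is then a bijection of $\Gamma$. So each level set of $E$ is the graph of a \emph{level function} $a=\theta(b,c)$.

Let $\mathcal A_x$ and $\mathcal C_x$ be the sets of level functions of $A_x$ and $C_x$, which are functions of $b$ and of $c$ respectively. Define $\mathcal B_x$ likewise, with $b$ as a function of $c$. Each of these sets has exactly one member taking a given value at a given point. The members of $\mathcal C_0$ are constant, and those of $\mathcal A_1,\mathcal B_1$ are bijections. Relabel the values of $b$, and then of $c$, so that $\mathcal A_1$ and $\mathcal B_1$ contain the identity.

Suppose $E$ is tested against $C_v$, and fix a value of $C_v$. As $b$ runs through $\Gamma$, the sets of possible values of $E^*$ are non-empty and pairwise disjoint. So they are singletons, and $E^*$ is a function of $(C_v,b)$. For fixed $b$, the link $E^*$ is a function of $E$ taking all $|\Gamma|$ values, so it determines $E$. Hence $E$ is a function of $(C_v,b)$. Consequently $\theta(b,\cdot)\in\mathcal C_v$ for each level function $\theta$ of $E$ and each $b$.

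Consider an equation $z=v+xy$, a level function $\theta$ of its link $Q$, and $\beta\in\mathcal B_y$. Then
\begin{gather}
\theta(\cdot,c)\in\mathcal A_x,\qquad \theta(b,\cdot)\in\mathcal C_v,\label{lev1}\\
\big(c\mapsto\theta(\beta(c),c)\big)\in\mathcal C_z.\label{lev2}
\end{gather}
The first statement holds because $Q$ is a function of $(A_x,c)$, and the second was just proved. For (\ref{lev2}), both $Q$ and $B_y$, and hence $Q'$, are constant on the triples $(\theta(\beta(c),c),\beta(c),c)$. The level functions of $Q'$ do not depend on $b$, and the test puts them in $\mathcal C_z$.

When $v=0$, the level functions of $Q$ are just the members of $\mathcal A_x$, and (\ref{lev2}) says that $\mathcal A_x\circ\mathcal B_y\subseteq\mathcal C_z$. By (\ref{unit}), the sets $\mathcal A_x,\mathcal B_x,\mathcal C_x$ therefore coincide, and they are closed under composition with $\mathcal A_1$ on either side. In particular $\mathcal A_1$ is a regular permutation group. Give $\Gamma$ a group structure, with identity $o$, for which $\mathcal A_1$ is the set of left translations.

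Let $\varphi_x$ be the member of $\mathcal A_x$ fixing $o$. Every $\psi\in\mathcal A_x$ satisfies $\psi(g)=\psi(o)\varphi_x(g)$. Applying this to $\psi(g)=\varphi_x(hg)$ shows that $\varphi_x$ is an endomorphism. For the level function with $\theta(o,o)=o$, (\ref{lev1}) gives
\[\theta(b,c)=\varphi_v(c)\varphi_x(b)=\varphi_x(b)\varphi_v(c).\]
The equation $2=1+1\cdot1$ now shows that $\Gamma$ is abelian. In additive notation, (\ref{lev2}) with $\beta=\varphi_y$ gives $\varphi_z=\varphi_v+\varphi_x\varphi_y$. Also $\varphi_0=0$ and $\varphi_1=1$.

For marked $x$, the link $\Theta_x$ determines $a$ on the level set $a=\varphi_x(b)$ of $A_x$. So $|\im\varphi_\rho|\leq N^r$ and $|\im\varphi_\sigma|\leq N^s$.
\end{IEEEproof}

\begin{lemma}\label{net}
The network $\N_\Sigma(m,r,s)$ has linear capacity at most one. It has, respectively, a $k$-dimensional vector linear solution over $\F$, linear capacity one over $\F$, or a solution over an alphabet of size $N$, if and only if $\Sigma$ has an admissible solution in $M_{mk}(\F)$, in a limit ring over $\F$, or in $\End(\Gamma)$ for some abelian group of order $N^m$.
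\end{lemma}
\begin{IEEEproof}
The terminal $(A_1,b)\to a$ bounds the capacity by one. The first and third ``only if'' statements follow from Lemmas~\ref{lin} and~\ref{nonlin}. For the second, take $(k_i,l_i)$ linear solutions with $k_i/l_i\to1$, and pad all local coding matrices with zeros to size $ml_i\times ml_i$. Each decoding identity then holds up to an error of ordinary rank at most $m(l_i-k_i)$. This gives a linear solution over the ultraproduct of the rings $M_{ml_i}(\F)$, and Lemma~\ref{lin} applies.

Conversely, given an admissible solution in $M_{mk}(\F)$ or $\End(\Gamma)$, let the links carry
\begin{gather*}
A_x=a-xb,\quad B_x=b-xc,\quad C_x=a-xc,\\
Q=A_x-vc,\quad Q'=Q+xB_y,\\
Q^*=Q+(x-1)b,\quad Q'^*=Q'-b.
\end{gather*}
Let $\Theta_x$ carry $xb$, which is possible by admissibility. We have $Q'=a-(v+xy)c$, $C_v-Q^*=b$ and
\[C_z-Q'^*=b+(v+xy-z)c=b.\]
So all terminals decode. Only the last equality uses the equations of $\Sigma$.

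Given an admissible solution in a limit ring, lift it to matrices, lifting $0$ and $1$ to themselves. By repeating diagonal blocks we may take their sizes to be multiples $mk_i$ of $m$. After changes of rank $o(k_i)$, the lifts of $\rho,\sigma$ have ordinary ranks at most $rk_i,sk_i$; limits here are along the ultrafilter. The code above is correct when $c$ lies in the common kernel of the matrices $v+xy-z$. This kernel has codimension $d_i=o(k_i)$, so we obtain $(k_i-d_i,k_i)$ linear solutions.
\end{IEEEproof}

If no unknown is marked, we omit part 3 and take $m=1$. The same proofs show that the resulting network represents $\Sigma$. Its size is linear in the number of names and equations.

\begin{theorem}\label{edges}
For $q\geq2$ there is a network with three sources, all multiplicities one, and $O(\log q/\log\log q)$ nodes and edges as $q\to\infty$, which in every dimension has a vector linear solution if and only if the characteristic divides $q$. The same holds with ``does not divide''. In either case there is $\kappa>0$ such that, for large $x$, at most $\sqrt x$ squarefree $q\leq x$ admit a network with this solvability property, all multiplicities one, and fewer than $\kappa\log x/\log\log x$ edges.
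\end{theorem}
\begin{IEEEproof}
Apart from isolated nodes, there are $2^{O(E\log E)}$ networks with at most $E$ edges. Different squarefree $q$ need different networks. This gives the lower bound.

For the construction we use Brauer's method \cite{brauer}. Let $B=1+\lceil\sqrt{\log q}\rceil$. Name the integers $2,\ldots,B$ with one equation each. Compute $q$ from its digits in base $B$ by Horner's rule, with one equation per digit. This takes $O(\log q/\log\log q)$ equations. Add the equation $q=0$, or the equation $yq=1$ with a new unknown $y$, and take the network representing this system.
\end{IEEEproof}

\section{Generalized Fano and non-Fano Networks}\label{s3}
We now let the multiplicities, rather than the equations, specify the integer. Let $\Sigma_0$ be the system
\begin{gather*}
e^2=e,\quad S=eSe,\quad T=eTe,\\
w=e-ST,\quad w^2=w,\quad \rho=1-e,\quad\sigma=w,\\
XY=YX,\quad Y=XZ,\quad Xe=0,\quad Ye=S,\\
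X'Y'=Y'X',\quad Y'=X'Z',\quad X'e=0,\quad Y'e=T.
\end{gather*}
From here on $n\geq2$, and
\begin{equation}
m=\frac{n(n+1)}2,\qquad r=m-n,\qquad s=1.\label{mult}
\end{equation}
So admissibility means that $\rk e\geq n/m$ and $\rk w\leq 1/m$.

Let $\delta_0,\ldots,\delta_{n-1}$ be the unit column vectors of length $n$, and put $\delta_{-1}=\delta_n=0$. The \emph{standard values} of $e,S,T,w$ are the $n\times n$ matrices given by
\[e=I,\quad S\delta_i=\delta_{i+1},\quad T\delta_i=\delta_{i-1},\quad w=I-ST.\]
Thus $w$ and $e-TS$ are the coordinate projections onto $\delta_0$ and $\delta_{n-1}$.

\begin{lemma}\label{shift}
Every admissible solution of $\Sigma_0$ in a rank ring $R$ has $\rk w=1/m$, and there is an isomorphism $eRe\cong M_n(wRw)$ taking $e,S,T,w$ to their standard values. Conversely, $\Sigma_0$ has a solution in $M_m(\mathbb Z)$ in which $e$ is the projection onto $n$ coordinates and $S,T,w$ have their standard values on those coordinates.
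\end{lemma}
\begin{IEEEproof}
Write $S^0=T^0=e$. By induction, $Y^ie=S^i$ and $Y^i=X^iZ^i$. Also $XY^ie=Y^iXe=0$. Applying (\ref{frob}) to $X$, $X^i$ and $Z^ie$ gives $\rk S^i\leq\rk X^i-\rk X^{i+1}$. Hence
\begin{equation}
\sum_{i=0}^{n}\rk S^i\leq 1.\label{upper}
\end{equation}
On the other hand, $\rk S\geq\rk ST\geq\rk e-1/m$. Applying (\ref{frob}) to $S^i$, $e$ and $S$ then gives $\rk S^{i+1}\geq\rk S^i-1/m$. So
\begin{equation}
\rk S^i\geq (n-i)/m\qquad(0\leq i\leq n).\label{lower}
\end{equation}
The right sides of (\ref{lower}) add up to $1$. By (\ref{upper}), all of these are equalities. Thus $\rk e=n/m$ and $S^n=0$. The same argument with $X',Y',Z'$ gives $T^n=0$.

Let $\mathbf u$ be the row $(S^iw)_{0\leq i<n}$ and $\mathbf v$ the column $(wT^i)_{0\leq i<n}$. Then
\[\mathbf{uv}=\sum_{i=0}^{n-1}(S^iT^i-S^{i+1}T^{i+1})=e.\]
So $\mathbf{vu}$ is an idempotent of rank $n/m$, and $wI_n-\mathbf{vu}$ is an idempotent orthogonal to it. Since $\rk(wI_n)\leq n\rk w\leq n/m$, we get $\rk w=1/m$ and $\mathbf{vu}=wI_n$.

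Therefore the elements $e_{ij}=S^iwT^j$, $0\leq i,j<n$, are matrix units with $\sum_ie_{ii}=e$ and $e_{00}=w$. They give the isomorphism. As $S^n=T^n=0$, we have $S=Se=\sum_{i<n-1}e_{i+1,i}$ and $T=eT=\sum_{i<n-1}e_{i,i+1}$.

For the converse, index a basis of $\mathbb Z^m$ by the pairs $(i,j)$ with $i,j\geq0$ and $i+j<n$. Let $X',Y',Z'$ send $(i,j)$ to
\[(i-1,j),\qquad(i,j-1),\qquad(i+1,j-1)\]
respectively, where a pair with a negative entry means zero. Let $e$ be the projection onto the vectors $\delta_j=(0,j)$. Then the primed equations hold with the standard $T$. Obtain $X,Y,Z$ by conjugating with the permutation that reverses the order of the $\delta_j$ and fixes the other basis vectors. This conjugation fixes $e$ and takes $T$ to $S$.
\end{IEEEproof}

An \emph{extension} $\Sigma$ of $\Sigma_0$ is obtained by adding unknowns $W$, each with the equation $W=eWe$, and adding equations without constant terms in these unknowns and $e,S,T,w$. In the added equations, give $e,S,T,w$ their standard values and replace each new unknown by an $n\times n$ matrix of unknowns. Comparing entries gives a system $\Sigma[n]$. Let $\N_\Sigma[n]$ be the network $\N_\Sigma(m,r,s)$ with the multiplicities (\ref{mult}).

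\begin{lemma}\label{transfer}
For every extension $\Sigma$ and every $n\geq 2$, the network $\N_\Sigma[n]$ represents $\Sigma[n]$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{shift}, an admissible solution of $\Sigma$ in $R$ gives a solution of $\Sigma[n]$ in $wRw$, where $\rk w=1/m$. If $R=M_{mk}(\F)$, then $wRw\cong M_k(\F)$. If $R=\End(\Gamma)$ with $|\Gamma|=N^m$, then $wRw\cong\End(w\Gamma)$ with $|w\Gamma|=N$.

If $R$ is a limit ring over $\F$, then so is $wRw$. To see this, take lifts $w_i$ of $w$. Keep $w_i$ unchanged on $\ker(w_i^2-w_i)$, and make it zero on a complement. The new lifts are idempotent, and $wRw$ is the ultraproduct of the endomorphism algebras of their images.

Conversely, a solution of $\Sigma[n]$ in a ring $R_0$ of one of the three kinds gives, by Lemma~\ref{shift}, an admissible solution of $\Sigma$ in $M_m(R_0)$. This ring is $M_{mk}(\F)$, a limit ring over $\F$, or the endomorphism ring of a group of order $N^m$, respectively. Now apply Lemma~\ref{net}.
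\end{IEEEproof}

\begin{theorem}\label{fano}
There are two fixed graphs, each with three sources, fixed demands and two distinguished edges, with the following properties. For $q\geq2$, give the distinguished edges the multiplicities $q(q-1)/2$ and $1$, and give the sources and all other edges the multiplicity $q(q+1)/2$.
\begin{enumerate}
\item The first network has a scalar linear solution over every field whose characteristic divides $q$, and linear capacity less than one over every other field. It is solvable over an alphabet of size $N$ if and only if every prime factor of $N$ divides $q$.
\item The second network has a scalar linear solution over every field whose characteristic does not divide $q$, and linear capacity less than one over every other field. It is solvable over an alphabet of size $N$ if and only if $\gcd(N,q)=1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $n=q$, write $f=e-TS$, and extend $\Sigma_0$ by
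\[\Lambda=e+S\Lambda T.\]
For the standard values its only solution is
\[\Lambda=\sum_{i<q}S^iT^i=\operatorname{diag}(1,2,\ldots,q).\]
So $\Lambda f=qf$. For the first network add the equation $\Lambda f=0$. Then $\Sigma[q]$ is solvable in a ring exactly when $q=0$ in that ring. For the second add instead $K\Lambda f=f$, with a new unknown $K$. Then $\Sigma[q]$ is solvable exactly when $q$ is a unit. Neither extension depends on $q$.

Some abelian group of order $N$ is annihilated by $q$ exactly when all prime factors of $N$ divide $q$. Multiplication by $q$ is invertible on an abelian group of order $N$ exactly when $\gcd(N,q)=1$. The theorem now follows from Lemma~\ref{transfer}.
\end{IEEEproof}

If a Fano or non-Fano sub-network is wanted, as in \cite{dr}, it can be attached to $a,b,c$, with a direct edge to each of its terminals from the demanded source. This changes none of the properties above.

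Two exceptional edges are necessary. Suppose that the sources and all edges but one have multiplicity $m$, and the remaining edge has multiplicity $r$. If $r/m\leq r'/m'$, then $m'$ copies of a $k$-dimensional solution for $(m,r)$ form an $mk$-dimensional solution for $(m',r')$. So the sets of characteristics obtained form a chain, which cannot contain both $\{2\}$ and $\{3\}$. Polynomial growth of the multiplicities is also necessary for almost all squarefree $q$, since a fixed graph has only $M^{O(1)}$ assignments of multiplicities at most $M$.

\begin{corollary}\label{ineq}
There is a constant $N_0$ such that, for every $q\geq2$, some linear rank inequality in $N_0$ subspaces holds over a finite field if and only if its characteristic does not divide $q$. Another holds if and only if the characteristic divides $q$.
\end{corollary}
\begin{IEEEproof}
Take the corresponding network of Theorem~\ref{fano}. Call a field \emph{bad} if the network has no linear solution over it. We use one variable for each source and each link. For a polymatroid $h$ on these variables, let $\Delta(h)$ be the sum of $h(a)+h(b)+h(c)-h(a,b,c)$ and of the conditional ranks of all links and demands given their inputs. All these terms are non-negative.

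Let $\Pi$ be the set of polymatroids with $\Delta(h)=0$, with $h(a)=h(b)=h(c)=1$, and with $mh(E)$ at most the multiplicity of $E$ for every link $E$. It is compact and convex. For every field that is not bad, it contains a multiple of the rank function of a subspace arrangement over that field. By the separation theorem, it suffices to show that $\Pi$ does not meet the closed convex cone generated by the rank functions of arrangements over bad fields.

Suppose that a sequence of finite sums $\sum_j\lambda_jh_j$ converges to a point of $\Pi$, where $\lambda_j>0$ and $h_j\neq0$ comes from an arrangement over a bad field $\F_j$. Let $D_j$ be the largest dimension of a subspace in that arrangement, and put
\[\epsilon_j=3D_j-h_j(a,b,c)+\Delta(h_j).\]
If a source $u$ is decoded from a link $E$ and the other sources, then $h_j(u)\leq h_j(E)+2\Delta(h_j)$. The definition of $\Pi$ then forces $\sum_j\lambda_j|h_j(E)-h_j(u)|\to0$. Every link that is not thin has such a source. Both $a$ and $b$ serve for $A_1$, and both $b$ and $c$ for $B_1$. Also $h_j(\Theta_x)\leq h_j(b)+\Delta(h_j)$. It follows that $\sum_j\lambda_jD_j\to1$ and $\sum_j\lambda_j\epsilon_j\to0$.

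Write each subspace of the $j$th arrangement as the row space of a matrix with $D_j$ rows. Up to an error of rank $\Delta(h_j)$, the matrix of each link or demand is a combination of the matrices of its inputs, with left coefficients in $M_{D_j}(\F_j)$. For $\Theta_x$ the coefficient can be taken of rank at most $h_j(\Theta_x)$, by projecting onto the column space of the matrix of $\Theta_x$. The three source matrices, stacked, have a left kernel of dimension at most $\epsilon_j$. Hence these coefficients satisfy all decoding identities up to rank $O(\epsilon_j)$.

Give $\prod_jM_{D_j}(\F_j)$ weights proportional to $\lambda_jD_j$, and let $R$ be the ultraproduct of these rank rings along the sequence. The network has a linear solution over $R$. By Lemmas~\ref{lin} and~\ref{shift}, $q$ is zero (first network) or a unit (second network) in the non-zero ring $wRw$. But all $\F_j$ are bad, so $q$ is respectively a unit or zero in $R$. This is a contradiction.
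\end{IEEEproof}

\section{A Universal Network}\label{s4}
In this section the digits of $n-1$ are used as a program. Extend $\Sigma_0$ by unknowns $U,O,H,W,G$ and the following equations, in which $H_j$ stands for $HT^j$:
\begin{align}
O&=w+OT,\qquad H=w+SHT^5,\label{u1}\\
W&=w+SWH_1+TWH_2\notag\\
&\qquad+UWH_3-WH_4+OH_5,\label{u2}\\
G&=G(H_1+\cdots+H_5)+WH_5,\label{u3}\\
0&=G(e-TS).\label{u4}
\end{align}
Call this extension $\Omega$, and put $\mathcal U[n]=\N_\Omega[n]$. The graph and the demands of $\mathcal U[n]$ do not depend on $n$.

\begin{lemma}\label{program}
From any system $\Phi$ one can compute an integer $n\geq2$ such that $\Omega[n]$ and $\Phi$ are solvable in the same rings.
\end{lemma}
\begin{IEEEproof}
Fix $n$ and an $n\times n$ matrix $U$ over a ring. Read the equations column by column. Equation (\ref{u1}) says that $O\delta_i=\delta_0$ for all $i$, and that $H\delta_i$ is $\delta_{i/5}$ if $5$ divides $i$ and is zero otherwise.

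Every $i\geq1$ is uniquely $5i'+j$ with $i'\geq0$ and $1\leq j\leq5$. Then $H_j\delta_i=\delta_{i'}$, and the other four matrices $H_{j'}$ annihilate $\delta_i$. All five annihilate $\delta_0$. So (\ref{u2}) and (\ref{u3}) say exactly the following. The pair $(W\delta_0,G\delta_0)$ is $(\delta_0,0)$, and $(W\delta_i,G\delta_i)$ is obtained from $(u,g)=(W\delta_{i'},G\delta_{i'})$ by instruction $j$ of the list
\begin{gather*}
1:(Su,g),\qquad 2:(Tu,g),\qquad 3:(Uu,g),\\
4:(-u,g),\qquad 5:(\delta_0,g+u).
\end{gather*}
In particular, (\ref{u1})--(\ref{u3}) have exactly one solution for each $U$.

For a sequence of instructions $j_1,\ldots,j_L$, put $i_0=0$, $i_t=5i_{t-1}+j_t$ and $n=i_L+1$. With this $n$, equation (\ref{u4}) says that the sequence, started from $(\delta_0,0)$, ends with $g=0$.

Let $\Phi$ be $f_0=\cdots=f_{h-1}=0$, in the unknowns $x_0,\ldots,x_{d-1}$. Form the following integer polynomials in the three letters $S,T,U$:
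\begin{gather*}
\xi_i=(1-ST)T^iU(1-ST),\\
\phi=\sum_{j<h}S^jf_j(\xi_0,\ldots,\xi_{d-1}).
\end{gather*}
Suppose $n\geq\max(d,h)$. The matrix $\xi_i$ has the entry $U_{i0}$ in position $(0,0)$ and zeros elsewhere. So $\phi\delta_0$ is the column of the values $f_j(U_{00},\ldots,U_{d-1,0})$, followed by zeros.

Expand $\phi$ as a sum of words with signs. This expansion does not depend on $n$. For each term, list the instructions $1,2,3$ for its letters from right to left, then $4$ if its sign is negative, and then $5$. The resulting sequence ends with $g=\phi\delta_0$. Append instructions $4$, which leave $g$ unchanged, until $n\geq\max(d,h,2)$. Then $U$ extends to a solution of $\Omega[n]$ if and only if $(U_{00},\ldots,U_{d-1,0})$ solves $\Phi$.
\end{IEEEproof}

\begin{theorem}\label{universal}
Every system is represented by $\mathcal U[n]$ for some $n$. In particular, for every network $\N$ there is an $n$ such that, for all $\F$ and $k$, the network $\mathcal U[n]$ has a $k$-dimensional vector linear solution over $\F$ if and only if $\N$ has one.
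\end{theorem}
\begin{IEEEproof}
The first statement follows from Lemmas~\ref{transfer} and~\ref{program}. For the second, take the local coding matrices of $\N$ as unknowns. The decoding identities form a system which does not depend on $\F$ or $k$.
\end{IEEEproof}

The systems $q=0$ and $yq=1$ show that this one graph realizes every finite and every co-finite set of primes, with scalar solutions. To go further we encode a counter machine.

\begin{lemma}\label{machine}
Let $P\subseteq P'$ be sets of primes such that $P$ and the complement of $P'$ are recursively enumerable. There is a system $\Phi$ with the following properties for every prime $p$.
\begin{enumerate}
\item If $\Phi$ has a solution in a non-zero ring of characteristic $p$, then $p\in P'$. If that ring is finite, then $p\in P$.
\item If $p\in P$, then $\Phi$ has a solution in some $M_k(\F_p)$. If $p\in P'$, then it has one in a limit ring over $\F_p$.
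\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use a deterministic machine with finitely many states, a register $c_0\in\F_p$, and non-negative integer counters $c_1,\ldots,c_d$. A step depends on the state and on which $c_i$ are zero. It changes the state and adds $0$, $1$ or $-1$ to each $c_i$, never decrementing an empty counter. The counter $c_d$ is a clock, which starts at $1$ and increases at every step. The other $c_i$ start at $0$.

The machine first increments $c_0$ and $c_1$ together until $c_0$ returns to zero, so that $c_1=p$. Machines with finitely many counters compute all partial recursive functions of the content of a counter \cite{minsky}. So one program, independent of $p$, can go on to accept if $p\in P$, reject if $p\notin P'$, and run forever otherwise.

For a non-zero element $t$ of a field of characteristic $p$, put $[c]=1+t+\cdots+t^{c-1}$, with $[0]=0$. The \emph{code} $\eta=(\eta_j)$ of a configuration consists of the $0/1$ indicators of the states and of $c_0,[c_1],\ldots,[c_d]$. The initial code $\eta^0$ has entries $0$ and $1$. Let $\zeta_i$ be the indicator of $c_i=0$. Since $[c+1]=t[c]+1$, there are integer polynomials $\Psi_j$, independent of $p$, such that the next code after a non-halting configuration has the entries $\Psi_j(t,t^{-1},\eta,\zeta)$. Fix any order of the factors in their monomials.

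The system has an unknown $u_j$ for each coordinate of the code. Write $x_0,\ldots,x_d$ for those belonging to $c_0,\ldots,c_d$, and $u_{\rm acc},u_{\rm rej}$ for those belonging to the two halting states. The other unknowns are $t,t'$, $y_0,\ldots,y_d$, and $I_h,J_h,K_h,L_h$ for $h=1,2$. Put $z_i=1-y_ix_i$. We require that $t$ commute with all unknowns, and that
\begin{gather}
tt'=1,\quad z_ix_i=0,\quad y_dx_d=1,\quad u_{\rm rej}=0,\label{m1}\\
u_jI_h=\eta^0_jI_h,\qquad J_1I_1+J_2I_2=1,\label{m2}\\
u_jK_h=K_h\Psi_j(t,t',u,z),\label{m3}\\
L_1K_1+L_2K_2=1-u_{\rm acc}.\label{m4}
\end{gather}

Suppose there is a solution in a non-zero ring of characteristic $p$. Pass to the subring it generates, and then to a simple quotient. The centre is now a field containing $t$ and $t'$, and we form codes in this field. Call a ring element $v\neq0$ a \emph{witness} for a configuration with code $\eta$ if $u_jv=\eta_jv$ for all $j$. By (\ref{m2}), $I_1$ or $I_2$ is a witness for the initial configuration.

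Suppose the configurations at times $0,\ldots,\tau$ have witnesses. From $y_dx_d=1$ we see that $[1],\ldots,[\tau+1]$ are non-zero. At time $\tau$ no counter exceeds $\tau+1$, so each $c_i$ is zero exactly when its code is zero. Let $v$ be a witness at time $\tau$. If $c_i=0$, then $x_iv=0$ and so $z_iv=v$. Otherwise $z_ix_iv=0$ gives $z_iv=0$. Thus $z_iv=\zeta_iv$.

The state at time $\tau$ is not the rejecting one, since $u_{\rm rej}=0$. If it is not the accepting one, then (\ref{m4}) shows that some $K_hv$ is non-zero. By (\ref{m3}), this element is a witness at time $\tau+1$. So the machine never rejects, and $p\in P'$. If the ring is finite, then $[c]=0$ for some $c\geq1$. In that case the run cannot be infinite, and $p\in P$.

Now let $p\in P'$. Let $\tau$ be the time of acceptance if $p\in P$, and any positive integer otherwise. Choose $t$ of multiplicative order greater than $\tau+1$ in a finite field of characteristic $p$, and put $t'=t^{-1}$. Over this field let
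\[V=V_0\oplus\cdots\oplus V_\tau,\qquad\dim V_l=2^{\tau-l}.\]
Let $u_j$ act on $V_l$ as the $j$th entry of the code at time $l$. Let $y_i$ be the inverse of $x_i$ on the summands where $x_i\neq0$, and zero on the others.

For $l<\tau$ identify $V_l$ with $V_{l+1}\oplus V_{l+1}$. Let $K_1,K_2$ be the two projections onto $V_{l+1}$, and $L_1,L_2$ the two inclusions. Let $K_h$ vanish on $V_\tau$, and $L_h$ on $V_0$. Since $\dim V<2\dim V_0$, we can choose $I_1,I_2:V\to V_0$ with no common non-zero kernel vector, and then $J_1,J_2$ satisfying (\ref{m2}).

If $p\in P$, all the equations hold. Otherwise only (\ref{m4}) fails, and only on the line $V_\tau$. Regard all these maps as matrices over $\F_p$. The error has normalized rank $1/(2^{\tau+1}-1)$, so letting $\tau\to\infty$ gives a solution in a limit ring.
\end{IEEEproof}

\begin{theorem}\label{sets}
Let $P\subseteq P'$ be sets of primes such that $P$ and the complement of $P'$ are recursively enumerable. There is an $n$ such that, over every finite field,
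\begin{enumerate}
\item $\mathcal U[n]$ has a vector linear solution of some dimension if and only if the characteristic belongs to $P$;
\item $\mathcal U[n]$ has linear capacity one if and only if the characteristic belongs to $P'$.
\end{enumerate}
It has no solution, linear or not, over an alphabet whose size has a prime factor outside $P$. Conversely, the characteristics in which a given network is vector linearly solvable always form a recursively enumerable set.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{universal}, some $\mathcal U[n]$ represents the system of Lemma~\ref{machine}. Solutions over $\F_p$ remain solutions over its extensions, so statements 1 and 2 follow. If $p$ divides $|\Gamma|$, a solution in $\End(\Gamma)$ induces one in $\End(\Gamma/p\Gamma)$. This is a non-zero finite ring of characteristic $p$, so $p\in P$. For the converse, search through all finite fields, dimensions and local coding matrices.
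\end{IEEEproof}

\section{Conclusion}\label{s5}
The dependence of linear solvability on the characteristic does not require a growing graph. One graph with three sources realizes every set of characteristics that any network has, through the choice of a common multiplicity and the multiplicities of two further edges. For finite and co-finite sets the solutions can be taken to be scalar. We have not tried to make the graph small, and the least number of nodes that suffices remains open. So does the least possible value of $N_0$ in Corollary~\ref{ineq}.

\end{document}
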